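# One spare bidder extracts the full surplus in revenue-maximizing auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a seller who runs the truthful auction that maximizes her revenue on the observed bid distributions, against bidders who anticipate this. Such optimization is known to defeat itself: with symmetric bidders, revenue falls back to that of the second price auction. We show that one restriction reverses this conclusion. The seller keeps optimizing, but must leave one bidder out. With $n$ i.i.d. bidders and any atomless value distribution with finite mean, a pure equilibrium exists, and in every pure equilibrium the revenue is the expected highest value of $n-1$ bidders. This is at least $1-1/n$ of the first-best surplus, and can exceed Myerson's revenue by an arbitrary factor. The seller needs no prior and charges no fee. Against a no-regret seller, the equilibrium withstands all dynamic deviations, up to her regret. For arbitrary independent bidders, a shortlist of random size earns an $\Omega(1/\log n)$ fraction of the first-best surplus without the most valuable bidder, in every coarse correlated equilibrium.

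## 1. Introduction

Advertising exchanges meet the same bidders many times and tune their auctions on the bids they have collected. Nedelec, El Karoui and Perchet (2019) showed how a patient bidder can exploit this, by choosing a bid distribution that cancels her reserve price. When symmetric bidders all behave in this way, the seller gains nothing from her data. At the symmetric equilibrium she earns the revenue of a second price auction without reserve (Tang and Zeng, 2018; Abeille et al., 2018; Nedelec et al., 2018). These results have been read as support for the doctrine of Wilson (1987), which advises against fitting mechanisms to distributions.

We show that this failure depends on the class of auctions over which the seller optimizes. With a slightly smaller class, the bidders' strategic behavior works for the seller and gives her almost all of the surplus.

### 1.1 Framework

We use the steady-state model of Nedelec et al. (2019). Each bidder commits to a strategy mapping values to bids. The seller observes the bid distributions and picks a revenue-maximizing auction in a class $\mathcal M$ that she has announced. Bidders maximize their expected utility under their true values.

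Our class consists of the truthful auctions in which only a *shortlist* of $k<n$ bidders can win. The shortlist is optimized together with the rest of the auction, and all $n$ bidders submit bids.

Take four bidders with values uniform on $[0,1]$. Myerson's auction earns $49/80$ if they are truthful, and $3/5$ if they are strategic. With $k=3$, it is an equilibrium for each of them to bid $(1+v)/2$. A second price auction among any three then earns $3/4$, the whole surplus of those three.

The reason is that a place on the shortlist is won with a bid distribution, before values are drawn. At that stage symmetric bidders have no private information, and they compete their rents away. Because the seller ranks them by revenue, they do so in a way that keeps the allocation efficient.

### 1.2 Contributions

Our main result is Theorem 1. For i.i.d. bidders with an atomless distribution, every pure equilibrium with $k=n-1$ gives the seller the first-best surplus of $n-1$ bidders. No regularity is assumed, and the equilibrium need not be symmetric. The same seller keeps $1-1/n$ of Myerson's revenue if the bidders turn out to be truthful.

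We then leave the steady state (Theorem 2). Against any no-regret seller, no coalition of at most $n-k$ bidders can gain more than the seller's regret by deviating, however adaptively.

Finally we treat asymmetric bidders. The exact result extends to known groups of identical bidders (Theorem 3). With no symmetry at all, we obtain a logarithmic fraction of the surplus without the top bidder, in every coarse correlated equilibrium (Theorem 4).

### 1.3 Related work

Tang and Zeng (2018) proved that optimizing over all truthful auctions induces a first price auction in virtual values. They also found no improvement on the second price auction in several other prior-dependent families. Kanoria and Nazerzadeh (2021) recover Myerson's revenue for symmetric bidders by setting each reserve from the other bidders' data. Our benchmark is the first-best surplus, which can be arbitrarily larger.

Surplus extraction is known under other assumptions. Dynamic mechanisms can go beyond Myerson's revenue when the prior is known (Ashlagi et al., 2016), and can extract the surplus of mean-based learners (Cai et al., 2023). An ignorant seller can also use mechanisms that elicit what bidders know about one another (Caillaud and Robert, 2005; Chen et al., 2010). Our seller only maximizes revenue over ordinary truthful auctions.

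Bulow and Klemperer (1996) showed that one extra bidder lets the second price auction match Myerson's revenue for regular distributions. To match the first-best surplus it needs linearly many extra bidders, even under a monotone hazard rate (Liu and Psomas, 2018). Here one extra bidder is enough.

Competition for entry is a classical idea (Fullerton and McAfee, 1999; Ye, 2007). The closest prior-free results are those of Braverman et al. (2019), who extract the second-largest mean from strategic bandit arms, and Braverman et al. (2021), who obtain a constant fraction of the second-largest total value under limited liability. Their benchmark corresponds to $k=1$ and can be a factor of order $n$ below ours. Shortlists have also been studied as an algorithmic constraint, with exogenous distributions (Chakraborty et al., 2010; Bei et al., 2023).

## 2. The bidders' game

### 2.1 Notations and setting

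The bidders $N=\{1,\dots,n\}$ have independent values $V_i\ge0$, with distributions $F_i$ of finite mean. The first-best surplus of a set $S$ is $W(S)=\mathbb E\max_{i\in S}V_i$. When all $F_i$ equal $F$, we write $W_k$ for the surplus of $k$ bidders.

A *strategy* maps $V_i$, possibly with private randomization, to a bid $B_i\ge0$. We require $p\,\mathbb P(B_i\ge p)\to0$ as $p\to\infty$, which holds whenever the bid has finite mean.

An auction is *truthful* if it is dominant-strategy incentive compatible, individually rational, and has nonnegative payments. We write $x_i\in\{0,1\}$ for the allocation, $P_i$ for the expected payment, and $U_i=\mathbb E[V_ix_i]-P_i$ for the utility.

Let $\mathcal S$ be a family of admissible shortlists. Except in Section 4.2, it consists of all sets of size $k<n$. An element of $\mathcal M$ draws $S\in\mathcal S$ independently of the current bids, then runs a truthful auction in which only members of $S$ can win.

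For each profile of bid distributions, the seller selects a revenue maximizer in $\mathcal M$. She breaks ties arbitrarily unless stated otherwise. An *equilibrium* is a profile of strategies, one per bidder, from which no bidder gains by deviating, given that the seller re-optimizes.

### 2.2 A variational approach

For a bid $B$, let $b(q)=\sup\{p:\mathbb P(B\ge p)\ge q\}$. The revenue curve is $\rho(q)=q\,b(q)$, with $\rho(0)=0$, and $\bar\rho$ is its concave envelope on $[0,1]$. The slope of $\bar\rho$ at the quantile of $B$ is the ironed virtual value, a nondecreasing function of $B$. We call its positive part the *virtual bid* and denote it by $H$. It has finite mean $\max\rho$.

**Lemma 1 (Myerson).** *In any truthful auction with independent bids, $P_i\le\mathbb E[H_ix_i]$. Selling to the member of $S$ with the highest positive virtual bid, at the threshold price and with ties broken by index, is truthful and earns*
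$$R_S=\mathbb E\max_{i\in S}H_i .$$

*Proof.* This is the theorem of Myerson (1981); see Monteiro and Svaiter (2010) for general distributions. Given the other bids, bidder $i$ faces a lottery over posted prices. A price accepted with probability $q$ earns at most $\rho(q)\le\bar\rho(q)$, and $\bar\rho(q)$ is the integral of the ironed virtual value over the event of acceptance. The stated auction uses only quantiles where $\rho=\bar\rho$. ∎

The next construction is the one used by Tang and Zeng (2018) and Nedelec et al. (2019).

**Lemma 2.** *Any integrable $H\ge0$ that a bidder can generate from her value and private randomization is the virtual bid of some strategy.*

*Proof.* With further randomization, she can write $H=\eta(Q)$, where $Q$ is uniform on $(0,1)$ and $\eta$ is nonincreasing. Let her bid $B=\frac1Q\int_0^Q\eta$. This is nonincreasing in $Q$, so her revenue curve is $\int_0^q\eta$. The curve is concave, has slope $\eta$, and tends to $0$ at $0$. ∎

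We denote by $\beta^*$ the strategy that Lemma 2 gives for $H=V$. For an atomless distribution it is
$$\beta^*(v)=\mathbb E[V\mid V\ge v].$$

By Lemma 1, the seller's optimal revenue at a profile $H=(H_1,\dots,H_n)$ is
$$R(H)=\max_{S\in\mathcal S}R_S .$$
Suppose her response chooses $S$ with probability $\pi_S$. Let $x^S$ and $U_i^S$ be the allocation and utilities conditional on $S$. If $\pi_S>0$, all the bounds of Lemma 1 must be tight, so
$$R_S=R(H),\qquad \sum_iH_ix_i^S=\max_{i\in S}H_i\ \text{ a.s.},\qquad U_i^S=\mathbb E[(V_i-H_i)x_i^S]. \tag{1}$$

We will need only one kind of deviation, which moves a virtual bid toward the true value.

**Lemma 3.** *Fix $H_{-i}$, a virtual bid $H^0$ available to bidder $i$, and $t\in(0,1)$. Suppose she plays $H^t=(1-t)H^0+tV_i$, and the seller's response is within $\delta$ of optimal. Then her utility is at least*
$$\frac{1-t}{t}\Big(R(H^t,H_{-i})-R(H^0,H_{-i})-\delta\Big).$$

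*Proof.* Let $x$ be the resulting allocation. Then
$$R(H^t,H_{-i})-\delta\le\mathbb E\Big[H^tx_i+\sum_{l\ne i}H_lx_l\Big]\le R(H^0,H_{-i})+t\,\mathbb E[(V_i-H^0)x_i].$$
The first inequality is Lemma 1. The second holds because the shortlist is drawn independently of values and bids. By Lemma 1 again, her utility is at least $\mathbb E[(V_i-H^t)x_i]=(1-t)\,\mathbb E[(V_i-H^0)x_i]$. ∎

## 3. Theory: a spare bidder removes all rents

### 3.1 The rents left to shortlisted bidders

Given $S$ and $i\in S$, let $Z_i=\max_{l\in S\setminus\{i\}}H_l$, with $Z_i=0$ if $S=\{i\}$. The next result holds for arbitrary $F_i$. It says that a bidder keeps at most her advantage over a bidder who could replace her.

**Proposition 1.** *Consider an equilibrium with revenue $R$, and a shortlist $S$ with $\pi_S>0$.*

1. *Every bidder has $U_i=U_i^S\ge0$. In particular $U_j=0$ for $j\notin S$.*
2. *Suppose $i\in S$, $j\notin S$, and replacing $i$ by $j$ gives an admissible shortlist. Then $\mathbb E\max(V_j,Z_i)\le R$, and*
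$$U_i\le\mathbb E\max(V_i,Z_i)-\mathbb E\max(V_j,Z_i).$$
3. *If moreover $F_j=F_i$, then $U_i=0$. Almost surely, $x_i^S=1$ when $V_i>Z_i$ and $x_i^S=0$ when $V_i<Z_i$.*

*Proof.* Lemma 3 with $H^0=0$ gives $U_i\ge0$. Now take $H^0=H_i$. Evaluating the allocation $x^S$ at the new virtual bids and using (1) gives
$$R(H^t,H_{-i})\ge R+t\,U_i^S .$$
Hence $U_i\ge(1-t)U_i^S$ for all $t\in(0,1)$, and so $U_i\ge U_i^S$. This holds for every $S$ with $\pi_S>0$, and $U_i$ is the average of the $U_i^S$. They are therefore all equal, which proves item 1.

Let $j$ be any bidder with $U_j=0$. Lemma 3 with $H^0=0$ gives $R(tV_j,H_{-j})\le R(0,H_{-j})$. Letting $t\to1$,
$$R(V_j,H_{-j})\le R(0,H_{-j})\le R. \tag{2}$$
For $j\notin S$, the shortlist in which $j$ replaces $i$ then shows that $\mathbb E\max(V_j,Z_i)\le R$.

By (1), $R=\mathbb E[H_ix_i^S+Z_i(1-x_i^S)]$. Therefore
$$U_i=\mathbb E\big[V_ix_i^S+Z_i(1-x_i^S)\big]-R\le\mathbb E\max(V_i,Z_i)-\mathbb E\max(V_j,Z_i),$$
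which is item 2.

If $F_j=F_i$, the right-hand side is zero, because $Z_i$ is independent of both values. Since $U_i\ge0$, equality holds throughout. Thus $V_ix_i^S+Z_i(1-x_i^S)=\max(V_i,Z_i)$ almost surely, which is item 3. ∎

### 3.2 From zero rents to efficiency

Zero rents mean that the seller earns the realized surplus. It remains to show that no surplus is wasted.

Item 3 says that the virtual bids form an equilibrium of a second price auction. That auction has inefficient equilibria, and we must exclude them. The role of a third bidder below is the same as in Blume and Heidhues (2004).

**Lemma 4.** *Let $S$ be as in Proposition 1, and suppose the conclusion of item 3 holds for all its members. Suppose their value distributions are atomless, and each $i\in S$ has two other members of $S$ whose supports contain that of $F_i$. Then, almost surely, the item goes to the member of $S$ with the highest value.*

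*Proof.* Since $V_i$ is atomless and independent of $Z_i$, we have $x_i^S=\mathbf 1[V_i>Z_i]$ almost surely. We first claim that

$(*)$ almost surely, exactly one $i\in S$ has $V_i>Z_i$, and she has the highest virtual bid.

There is at most one winner, and by (1) she has the highest virtual bid. By (1) again, there is a winner whenever some virtual bid is positive. If all virtual bids were zero, every member would have $V_i>Z_i$ and would win, so that event is null.

Next we show that a winner always has $H_i\ge V_i$. Suppose instead that $i$ wins with $H_i<V_i$ with positive probability. As $F_i$ is atomless, almost every value $v$ satisfies $F_i((v-\delta,v))>0$ for all $\delta>0$. So there are rationals $c<c'$ such that
$$F_i((c,c'))>0\qquad\text{and}\qquad\mathbb P(Z_i\le H_i\le c,\ V_i>c')>0 .$$
In particular, the event $E=\{H_i\le c,\ V_i>c'\}$ has positive probability. So does $\{H_l\le c\}$, for every $l\in S$.

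Fix $j\in S\setminus\{i\}$. Each of the following two events must be null. Otherwise, by independence, it would occur with positive probability together with $E$ and with all remaining virtual bids at most $c$.

- The event $\{c<H_j\le c'\}$. We would have $V_i>Z_i=H_j>H_i$, contradicting $(*)$.
- The event $\{H_j\le c<V_j\}$. We would have both $V_i>Z_i$ and $V_j>Z_j$, contradicting $(*)$.

Hence $V_j\in(c,c')$ implies $H_j>c'$ almost surely.

Now take two members $j,l$ whose supports contain that of $F_i$. With positive probability, both have values in $(c,c')$ while all other virtual bids are at most $c$. Then $Z_j\ge H_l>c'>V_j$, and likewise $Z_l>V_l$. Nobody else has the highest virtual bid. This contradicts $(*)$.

So $H_i\ge V_i$ whenever $i$ wins. Since $\mathbb E[(V_i-H_i)x_i^S]=0$, the winner has $H_i=V_i$. Every loser $j$ then satisfies $V_j\le Z_j=H_i=V_i$. ∎

### 3.3 The main result

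**Theorem 1.** *Let the $n$ values be i.i.d. with a distribution $F$ of finite mean, and let $1\le k<n$.*

1. *The profile in which everyone plays $\beta^*$ is an equilibrium, with revenue $W_k$.*
2. *In every equilibrium, every bidder has zero utility.*
3. *If $F$ is atomless and $k\ne2$, every equilibrium has revenue $W_k$. The same holds for $k=2$ and $n=3$ if the seller gives positive probability to every optimal shortlist.*

*Proof.* By Lemma 1, a bidder who plays $\beta^*$ pays at most $\mathbb E[V_ix_i]$. Her utility is thus nonnegative, whatever the others do. If everyone plays $\beta^*$, the revenue is $W_k$.

Suppose bidder $i$ deviates. A shortlist without her still earns $W_k$, so the seller earns at least $W_k$. The total surplus is at most $W_k$, and the other bidders have nonnegative utility. Hence $U_i\le0$, which proves item 1.

Item 2 follows from Proposition 1, since some bidder is always left out. The revenue therefore equals the realized surplus. For $k\ge3$, this is $W_k$ by Lemma 4. For $k=1$ we have $Z_i=0$, so the shortlisted bidder always wins and the revenue is $W_1$. The case $k=2$, $n=3$ is in Appendix A.1. ∎

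Appendix A.2 shows that some condition is needed when $k=2$.

**Corollary 1.** *Let $k=n-1$, and let the seller choose uniformly among optimal shortlists. For every $n\ge2$ and every atomless $F$ with finite mean, every equilibrium has revenue*
$$W_{n-1}\ge\Big(1-\frac1n\Big)W_n .$$
*This is strictly more than the revenue of the second price auction with $n$ truthful bidders. If the bidders are truthful, with arbitrary distributions $F_i$, the same seller earns at least $1-1/n$ of Myerson's revenue.*

*Proof.* Removing a uniformly random bidder preserves the maximum of $n$ numbers with probability at least $1-1/n$. Apply this to the values, and then to the virtual bids. The second-highest of $n$ values is at most the highest of the first $n-1$, and strictly smaller with positive probability. ∎

No seller can earn more than $W_n$ from bidders who are free to abstain, so the guarantee is within $1-1/n$ of every mechanism. The gain over Myerson's revenue is unbounded. If $\mathbb P(V>v)=v^{-\alpha}$ for $v\ge1$, with $\alpha>1$, Myerson's revenue is at most $n$, while $W_{n-1}\ge\alpha/(\alpha-1)$.

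**Remark (simple auctions).** For $k\ge2$, let $A_S$ be the second price auction without reserve among $S$. Under $\beta^*$ it earns exactly $W_k$. Indeed, given that the second-smallest quantile in $S$ is $q$, the smallest is uniform on $(0,q)$. The second-highest bid is therefore the conditional expectation of the highest value.

The proof of item 1 thus applies to every subclass of $\mathcal M$ that contains the auctions $A_S$. This includes the lazy, eager and boosted second price auctions run on a shortlist. Items 2 and 3 are claimed only for the full class $\mathcal M$.

## 4. Extensions and evaluation

### 4.1 A seller who learns

Consider $T$ rounds, with values i.i.d. from $F$ across bidders and rounds. Values and bids lie in $[0,1]$, and $2\le k<n$. Before each round, the seller picks an element of $\mathcal M$ as a function of the past. Bids are sealed, and utilities are summed without discounting.

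The seller has *regret* at most $r_T$ if, whatever the bidders do, her expected revenue is at least that of each $A_S$ on the same bids, minus $r_T$. She is *consistent* if her expected average revenue tends to $R(H)$ whenever the bidders use fixed strategies.

One seller can have both properties. She runs Hedge (Freund and Schapire, 1997) over the auctions $A_S$ and one more expert, which learns a near-optimal auction for each shortlist from past bids (Devanur et al., 2016) and recommends the best. For $k=n-1$, this gives $r_T=O(\sqrt{T\log n})$.

**Theorem 2.**

1. *Suppose the seller has regret at most $r_T$, and all bidders outside a set $C$ with $|C|\le n-k$ play $\beta^*$ in every round. Whatever the members of $C$ do, even adaptively and sharing their values, the seller earns at least $TW_k-r_T$ and the total utility of $C$ is at most $r_T$. In particular, playing $\beta^*$ is an $r_T$-Nash equilibrium of the repeated game.*
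2. *Suppose the seller is consistent, $F$ is atomless and $k\ge3$. Consider a profile of fixed strategies at which every switch to another fixed strategy gains at most $o(T)$. Then the average revenue tends to $W_k$.*

*Proof.* Choose $S$ disjoint from $C$. The auction $A_S$ earns $W_k$ per round, so the seller earns at least $TW_k-r_T$. Each shortlist is chosen before the values are drawn, so the total surplus is at most $TW_k$.

Given the past, the bid of a bidder who plays $\beta^*$ is independent of the other bids. Her utility is therefore nonnegative by Lemma 1. Subtracting leaves at most $r_T$ for $C$. Since everyone has nonnegative utility when all play $\beta^*$, item 1 follows. Item 2 is proved in Appendix B. ∎

The theorem does not exclude history-dependent collusion by all the bidders. Such equilibria already arise against no-regret learners when there is a single seat (Braverman et al., 2019).

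### 4.2 Groups of bidders

Suppose the bidders are partitioned into groups $N_1,\dots,N_g$, and values are identically distributed within each group. The seller knows the partition but not the distributions. A shortlist is admissible if it contains $k_a$ members of each group $N_a$, where $1\le k_a<|N_a|$. All admissible shortlists have the same surplus, which we denote by $W^*$.

**Theorem 3.** *The profile in which each bidder plays the strategy $\beta^*$ of her own distribution is an equilibrium, with revenue $W^*$. Every equilibrium gives all bidders zero utility.*

*Suppose moreover that the distributions are atomless, and that either every $k_a\ge3$, or all supports coincide and $\sum_ak_a\ge3$. Then every equilibrium has revenue $W^*$.*

*Proof.* Every bidder is absent from some admissible shortlist, so the proof of Theorem 1(1) applies. Every shortlisted bidder can be replaced by an excluded member of her own group, so Proposition 1(3) applies. Either of the last two conditions gives the hypothesis of Lemma 4. ∎

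If every group has at least $m$ members and the seller drops one from each, then $W^*\ge(1-1/m)W(N)$.

### 4.3 Arbitrary bidders

We return to shortlists of size $k$ and allow arbitrary $F_i$. Proposition 1 already bounds each rent. The local search argument of Nemhauser et al. (1978) turns it into a revenue bound.

**Corollary 2.** *Consider an equilibrium and a shortlist $S$ with $\pi_S>0$. Let $(Y_i)_{i\in S}$ be independent, each distributed as the value of some bidder outside $S$. Then $R\ge\frac12\mathbb E\max_{i\in S}Y_i$.*

*Proof.* Take the $Y_i$ independent of the virtual bids, and let $Z=\max_{i\in S}H_i$. Proposition 1(2) gives $\mathbb E\max(Y_i,Z_i)\le R=\mathbb E\max(H_i,Z_i)$. Hence
$$\mathbb E(Y_i-Z)^+\le\mathbb E(Y_i-Z_i)^+\le\mathbb E(H_i-Z_i)^+ .$$
Since $\sum_{i\in S}(H_i-Z_i)^+\le Z$, we obtain $\mathbb E\max_iY_i\le\mathbb EZ+\sum_i\mathbb E(Y_i-Z)^+\le2R$. ∎

For symmetric bidders this gives $R\ge W_k/2$, including in the cases left out of Theorem 1(3).

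We do not know whether pure equilibria always exist for asymmetric bidders. The next guarantee does not need them. Its benchmark omits one bidder, since a bidder without competitors can pay arbitrarily little.

**Theorem 4.** *Let $n\ge2$ and $L=\lfloor\log_2n\rfloor$. The seller draws $k$ uniformly from $\{1,2,4,\dots,2^{L-1}\}$ once, and announces it. For each $k$, let the bidders' play be any probability distribution over strategy profiles, with the seller responding optimally to the realized profile.*

*Suppose that, for each $k$, no bidder $i$ gains more than $\varepsilon$ in expectation by switching to the fixed strategy with virtual bid $V_i/5$. Then the expected revenue is at least*
$$\frac{1}{261\,L}\Big(\min_{i}W(N\setminus\{i\})-18\,n\varepsilon\Big).$$

The proof is in Appendix C. With $\varepsilon=0$, the hypothesis holds in every pure, mixed or coarse correlated equilibrium. It also holds in every mixed equilibrium of a game restricted to finite menus that contain this strategy, and such equilibria always exist. Bidders who run no-regret algorithms over these menus satisfy it with vanishing $\varepsilon$.

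The bound depends neither on the tails of the distributions nor on their relative scales. We have not optimized its constant.

### 4.4 Evaluation

Table 1 gives the revenues for the two distributions studied by Nedelec et al. (2019). All entries come from closed forms. The strategy $\beta^*$ is $(1+v)/2$ in the uniform case and $v+1$ in the exponential case.

| | Uniform, $n=2$ | $n=4$ | $n=6$ | Exponential, $n=2$ | $n=4$ | $n=6$ |
|---|---|---|---|---|---|---|
| Myerson, strategic bidders | 0.333 | 0.600 | 0.714 | 0.500 | 1.083 | 1.450 |
| Myerson, truthful bidders | 0.417 | 0.613 | 0.717 | 0.668 | 1.127 | 1.463 |
| **Shortlist of $n-1$, strategic bidders** | **0.500** | **0.750** | **0.833** | **1.000** | **1.833** | **2.283** |
| First-best surplus | 0.667 | 0.800 | 0.857 | 1.500 | 2.083 | 2.450 |

*Table 1. Expected revenue per auction, for values uniform on $[0,1]$ or exponential with mean 1. The first row is the symmetric equilibrium of Tang and Zeng (2018).*

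## 5. Conclusion

Revenue maximization on past bids need not be undone by strategic bidders. A seller who must leave one bidder out loses at most a fraction $1/n$ of her revenue against truthful bidders. Against symmetric strategic bidders she collects the entire surplus of the remaining market.

The result needs a seller who can commit to her class. It also needs bidders who accept occasional losses for long-run gains, as they do in the thresholded strategies of Nedelec et al. (2019). We leave open whether Theorem 1 extends to all mixed equilibria, and whether some other class avoids the logarithm in Theorem 4.

## A. Shortlists of two bidders

### A.1 End of the proof of Theorem 1

Let $n=3$ and $k=2$. All utilities are zero by Theorem 1(2). Take a pair $S$ with $\pi_S>0$, and $i\in S$. By (2) and Proposition 1(3),
$$R(0,H_{-i})\ge R(V_i,H_{-i})\ge\mathbb E\max(V_i,Z_i)=R .$$
The left-hand side is the revenue of the pair $N\setminus\{i\}$, so that pair is optimal. Hence all three pairs are optimal, and the seller uses each of them. Property $(*)$ holds in each pair, since its proof needs only two members.

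Suppose that in some pair, $i$ wins with $H_i<V_i$ with positive probability. As in Lemma 4, choose $c<c'$ with $F((c,c'))>0$ and $\mathbb P(H_i\le c,\ V_i>c')>0$. For each $j\ne i$, property $(*)$ in the pair $\{i,j\}$ shows that $\{c<H_j\le c'\}$ and $\{H_j\le c<V_j\}$ are null. So $V_j\in(c,c')$ implies $H_j>c'$.

With positive probability, both bidders other than $i$ have values in $(c,c')$. Then neither wins in the pair that they form, contradicting $(*)$. The last paragraph of the proof of Lemma 4 now applies to every pair. ∎

### A.2 An inefficient equilibrium under other tie-breaking

Let $n=3$, $k=2$ and $F=\frac13\,\mathcal U(0,1)+\frac23\,\mathcal U(3,7)$. Bidders 1 and 2 use the following virtual bids.

| Value | $(0,1)$ | $(3,5)$ | $(5,7)$ |
|---|---|---|---|
| $H_1$ | $V_1$ | 5 | 5 |
| $H_2$ | $V_2$ | 1 | 7 |

Bidder 3 uses $H_3=7$ with probability $11/72$, and $H_3=3$ otherwise. Let $V\sim F$ be independent of these. Direct computation gives, for all $i\ne j$,
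$$\mathbb E\max(H_i,H_j)=\mathbb E\max(V,H_j)=\frac{128}{27},\qquad\text{whereas}\qquad W_2=\frac{130}{27}.$$

Let the seller break the tie in favor of $\{1,2\}$. Then $U_1=0$, $U_2=\frac13-\frac13=0$ and $U_3=0$.

After any deviation by bidder $i$, the seller still earns at least $128/27$. By (1), the utility of $i$ in any pair $\{i,j\}$ that the seller then uses is at most $\mathbb E\max(V_i,H_j)-128/27=0$. So this profile is an equilibrium, and its revenue is below $W_2$.

## B. Proof of Theorem 2(2)

Under fixed strategies, each round's auction is independent of that round's bids. The seller's play over $T$ rounds therefore averages to one element of $\mathcal M$. By consistency, its revenue tends to $R(H)$.

Let $\pi_S^T$ be the probability that this average uses $S$. Let $y^T_{i,S}(b)$ be the probability that it uses $S$ and sells to $i$, given the bid vector $b$. Along a subsequence, $\pi^T\to\pi$, and each $y^T_{i,S}$ converges weak-$*$ in $L^\infty$ of the law of the bids to some $y_{i,S}\ge0$. We have $\sum_iy_{i,S}\le\pi_S$, and $y_{i,S}=0$ for $i\notin S$. For $\pi_S>0$, let $x^S$ allocate with probabilities $y_{i,S}/\pi_S$.

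Both $H_i$ and $\mathbb E[V_i\mid B_i]$ are integrable functions of the bids. So the expected virtual surplus and the expected value received by each bidder converge. The revenue tends to $R(H)$, so every bound of Lemma 1 is tight in the limit. Hence $(\pi,x^S)$ satisfies (1), and the average utilities converge to $U_i=\sum_S\pi_S\,\mathbb E[(V_i-H_i)x_i^S]$.

The deviations of Lemma 3 use bids in $[0,1]$. Against each of them, the seller's average play is $o(1)$-optimal. Since no such deviation gains more than $o(T)$, each $U_i$ is at least the bound of Lemma 3 with $\delta=0$.

These bounds and (1) are all that Proposition 1 and Lemma 4 use. We conclude that $R(H)=W_k$. ∎

## C. Proof of Theorem 4

The argument uses a fixed shading deviation, as in Syrgkanis and Tardos (2013). It also uses the fact that some strong bidder must often lose, as in Feldman et al. (2016).

Write $R_k$ for the expected revenue with shortlists of size $k$, which we may assume finite. For $\theta>0$, let
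$$\tau_i(\theta)=\mathbb E\big[V_i\,\mathbf 1[V_i>\theta]\big],$$
and let $\tau_{(j)}(\theta)$ be the $j$-th largest of these numbers.

**Lemma 5.** *If $2k\le n$ and $k\,\tau_{(2k)}(\theta)\ge4\theta$, then $\theta\le29R_k+2k\varepsilon$.*

*Proof.* Write $\tau_i=\tau_i(\theta)$. Fix a realized profile and a bidder $i$, and let $R^0=R(0,H_{-i})\le R(H)$.

Take an optimal shortlist for $(0,H_{-i})$. Remove $i$ from it if she is a member, and otherwise remove a uniformly random member. This shows that some set $K$ of $k-1$ bidders other than $i$ has $Z=\max_{l\in K}H_l$ satisfying
$$(1-1/k)R^0\le\mathbb EZ\le R^0 .$$
Using the shortlist $K\cup\{i\}$, independence, and $\mathbb P(V_i>\theta)\le\tau_i/\theta$, we get
$$R(V_i/5,H_{-i})\ge\mathbb EZ+\mathbb E\big[(V_i/5-Z)\,\mathbf 1[V_i>\theta]\big]\ge R^0-\frac{R^0}{k}+\frac{\tau_i}{5}-\frac{R^0\tau_i}{\theta}.$$
Apply Lemma 3 with $H^0=0$ and $t=1/5$, and average over profiles. The expected utility $\bar U_i$ of bidder $i$ then satisfies
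$$\bar U_i+\varepsilon\ge\frac45\tau_i-\frac{4R_k}{k}-\frac{4R_k\tau_i}{\theta}. \tag{3}$$

Let $w_i$ be the probability that $i$ wins, and $s_i$ the probability that she is shortlisted. Then $\sum_iw_i\le1$ and $\sum_is_i=k$. Payments are nonnegative and the shortlist is independent of the values, so
$$\bar U_i\le\theta w_i+s_i\tau_i . \tag{4}$$

By hypothesis, some $2k$ bidders have $\tau_i\ge4\theta/k$. For each of them, combining (3) and (4) and dividing by $\tau_i$ gives
$$\frac45-\frac{5R_k}{\theta}\le\frac k4w_i+s_i+\frac{k\varepsilon}{4\theta}.$$
Sum over these $2k$ bidders and divide by $k$:
$$\frac85-\frac{10R_k}{\theta}\le\frac54+\frac{k\varepsilon}{2\theta}.$$
Hence $\theta\le\frac{200}{7}R_k+\frac{10}{7}k\varepsilon$. ∎

We now prove the theorem. Fix $\gamma>0$. For each $k\in\{1,2,\dots,2^{L-1}\}$, set $\theta_k=29R_k+2k\varepsilon+\gamma$. By Lemma 5,
$$k\,\tau_{(2k)}(\theta_k)<4\theta_k .$$

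Let $\theta=\max_k\theta_k$, and let $i^*$ maximize $\tau_i(\theta)$. The blocks $\{2k,\dots,4k-1\}$ cover the ranks $2,\dots,n$, and each $\tau_{(j)}$ is nonincreasing in $\theta$. Therefore
$$W(N\setminus\{i^*\})\le\theta+\sum_{j=2}^n\tau_{(j)}(\theta)\le\theta+\sum_k2k\,\tau_{(2k)}(\theta_k)\le9\sum_k\theta_k .$$

Letting $\gamma\to0$ and using $\sum_kk<n$, we obtain
$$\min_iW(N\setminus\{i\})\le261\sum_kR_k+18\,n\varepsilon .$$
The seller's expected revenue is $\frac1L\sum_kR_k$, which completes the proof. ∎
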